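# An Equivalence Principle for Invariant Obstacle Problems and Stopping Games

Claude

*Autonomous unpublished manuscript*

We study rules that select a continuous function between any two continuous obstacles on $\mathbb R^n$ which differ only on a bounded set. The rules are assumed to be nontrivial and to commute with translations, positive scalings and the addition of affine functions. They are also assumed to be local or, more generally, to depend monotonically on the exterior data within a fixed distance. We show that such a rule minimises, on each ball, one continuous functional not depending on the obstacles if and only if it is the value of a zero-sum stopping game in which both players control a Lévy martingale with bounded jumps under Isaacs' condition. Both properties are equivalent to a semiharmonic duality principle and to Nash's independence of irrelevant alternatives. Exactly $n$ of these rules commute with all linear changes of variables. One of them treats the two obstacles symmetrically when $n$ is odd, and none does when $n$ is even.

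*Mathematics Subject Classification 2020.* Primary 49J35, 60G40, 91A15. Secondary 35D40, 49J40, 60G51.

*Key words and phrases:* Legendre transform, shortest path between obstacles, optimal stopping game, semiharmonic characterisation, Dirichlet principle, Isaacs equation, Lévy process, independence of irrelevant alternatives.

## 1. Introduction

The aim of this paper is to explain when the solution of a minimisation problem between two obstacles is the value of a stopping game, and when the value of a stopping game solves a minimisation problem. Within a class of invariant problems, in every dimension, we show that each property implies the other.

The question comes from Peskir [18]. Let $G\le H$ be continuous functions on $[0,1]$ that agree at the end points. Peskir proved that four objects coincide: the concave biconjugate of $G$ in the presence of $H$, the convex biconjugate of $H$ in the presence of $G$, the value of the Brownian stopping game with payoffs $G$ and $H$, and the shortest path between the two graphs. His arguments rest on the geometry of lines in the plane. They extend to one-dimensional diffusions (see also [20]), while higher dimensions and Lévy processes were left for further study. In those settings it is not clear in advance what should replace length, or which process should drive the game. We therefore fix neither.

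A *corridor* is a pair $(G,H)$ of continuous functions on $\mathbb R^n$ with $G\le H$ whose *gap* $\Omega=\{G<H\}$ is bounded. A *rule* $L$ assigns to every corridor a continuous function $L(G,H)$ lying between $G$ and $H$. Fix a *range* $\rho\in[0,\infty)$ and write $O_\rho=\{x:\operatorname{dist}(x,O)\le\rho\}$. We call a rule *admissible* if it has the following properties.

**(R1)** It commutes with the maps $F\mapsto aF(\,\cdot+z)+\ell$, where $a>0$, $z\in\mathbb R^n$ and $\ell$ is affine.

**(R2)** If $(G,H)$ and $(G',H')$ have the same gap $\Omega$, coincide on $\Omega$, and satisfy $G\le G'$ on $\Omega_\rho$, then $L(G,H)\le L(G',H')$ on $\Omega$.

**(R3)** It is neither of the trivial rules $L(G,H)\equiv G$ and $L(G,H)\equiv H$.

The symmetries in (R1) are shared by the Legendre biconjugates. When $\rho=0$ the hypothesis of (R2) is symmetric in the two corridors. In that case (R2) says only that the rule is *local*, and no monotonicity is assumed.

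Our main result (Theorem 5.4) states that the following four properties of an admissible rule are equivalent.

**(a) Consistency.** If $G\le G'\le L(G,H)\le H'\le H$, then $L(G',H')=L(G,H)$.

**(b) Minimum principle.** For every open ball $D$ there is a continuous functional $\Lambda$ such that, for every corridor with gap in $D$, the function $L(G,H)$ is the unique minimiser of $\Lambda$ among the continuous functions between $G$ and $H$.

**(c) Duality principle.** For some elliptic operator, possibly nonlinear (Section 2), $L(G,H)$ is both the smallest continuous $F$ between $G$ and $H$ that is superharmonic in $\{F<H\}$ and the largest one that is subharmonic in $\{F>G\}$.

**(d) Game representation.** $L(G,H)$ is the value of a stopping game with payoffs $G$ and $H$ in which both players also control a Lévy martingale with jumps bounded by $\rho$. The dynamics satisfy Isaacs' condition and do not depend on the corridor (Section 3).

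Property (a) is Nash's axiom of independence of irrelevant alternatives [14]. Every rule defined by unique minimisation has it. Thus the probabilistic representation in (d) follows from minimality and admissibility alone.

In the opposite direction, the point of (b) is that one functional serves all obstacles and all boundary data. For a symmetric Markov process without control, the Dirichlet form plays this role (see [21]). The operators in (c) include those of Pucci and Isaacs, which come with no such form. The main step in constructing $\Lambda$ is an irreversibility property (Proposition 5.2): if successive tightenings of a graph bring it back close to its initial position, then it was close to that position all along.

We then find all consistent admissible rules that also commute with linear changes of variables (Theorem 6.1). There are exactly $n$ of them, one for each eigenvalue of the Hessian, and

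$$L_k(G,H)=-L_{n+1-k}(-H,-G)\qquad(1\le k\le n).\tag{1.1}$$

Here $L_1$ is the concave transform of $G$ in the presence of $H$, and $L_n$ is the convex transform of $H$ in the presence of $G$. Their equality for $n=1$ is Peskir's duality principle. A self-dual rule of this kind exists precisely in odd dimensions.

The closest earlier work on the passage from axioms to equations is [2] and [7]. Both papers postulate a comparison principle and a regularity axiom that supplies an infinitesimal generator. Here the generator is obtained from (a), and for local rules so is the comparison principle. The duality between sub- and superharmonic functions for general equations in the Hessian is due to Harvey and Lawson [12]. Minimax representations of a given monotone operator are found in [1] and [11]. Games with control and two obstacles are studied in [6], and games for the eigenvalues of the Hessian in [5].

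Sections 2 and 3 adapt known methods, and we include proofs because we need degenerate and nonlocal operators together. To our knowledge the results of Sections 4–6 are new.

## 2. Semiharmonic functions

In this section we introduce the operators appearing in (c) and establish their comparison principle.

**1.** A function $f$ has a *$\rho$-maximum* at $x$ if $f\le f(x)$ on some ball centred at $x$ of radius strictly larger than $\rho$. By an *elliptic operator* we mean a map $I:C^2(\mathbb R^n)\to\mathbb R$ such that

$$I(\varphi)\le I(\psi)\quad\text{whenever }\varphi-\psi\text{ has a }\rho\text{-maximum at }0,\tag{2.1}$$

$$I(a\varphi+\ell+t|x|^2)=aI(\varphi)+t\quad\text{for }a>0,\ t\in\mathbb R,\ \ell\text{ affine}.\tag{2.2}$$

We write $I_x(\varphi)=I(\varphi(x+\cdot\,))$. Note that $I(0)=0$, and that Taylor's formula gives

$$|I(\varphi)-I(\psi)|\le\tfrac12\sup_{|x|\le\rho+1}\|D^2\varphi(x)-D^2\psi(x)\|.\tag{2.3}$$

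In particular $x\mapsto I_x(\varphi)$ is continuous. The *dual* operator $\tilde I(\varphi)=-I(-\varphi)$ is also elliptic.

**2.** Let $u$ be continuous on $\mathbb R^n$ and let $O$ be open. We call $u$ *subharmonic* in $O$ if $I_x(\varphi)\ge0$ whenever $\varphi\in C^2$ and $u-\varphi$ has a $\rho$-maximum at $x\in O$. We call $u$ *superharmonic* in $O$ if $I_x(\psi)\le0$ whenever $\psi\in C^2$ and $\psi-u$ has a $\rho$-maximum at $x\in O$.

Both properties are preserved by positive scalings and by the addition of affine functions. For $u\in C^2$ they mean that $I_x(u)\ge0$, respectively $I_x(u)\le0$, throughout $O$.

The next lemma uses Jensen's method [13]. See [3], [9] and [12] for related statements.

**Lemma 2.1.** *Let $u$ be subharmonic and $v$ superharmonic near $x_0$. If $\kappa>0$ and $\ell$ is affine, then $u-v+\ell+\kappa|x|^2$ has no $\rho$-maximum at $x_0$.*

**Proof.** Suppose that it has one. After a translation and the addition of an affine function to $u$, we have $x_0=0$, $u(0)=v(0)$ and $u-v\le-\kappa|x|^2$ on $B=\{|x|\le R\}$ for some $R>\rho$. Choose $0<r<(R-\rho)/3$ so that $u$ is subharmonic and $v$ is superharmonic in $\{|x|<2r\}$. Set

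$$u^\delta(x)=\max_{|y|\le R+1}\Big(u(y)-\frac{|x-y|^2}{\delta}\Big),\qquad v_\delta(x)=\min_{|y|\le R+1}\Big(v(y)+\frac{|x-y|^2}{\delta}\Big).$$

As $\delta\downarrow0$ these functions converge to $u$ and $v$, and the optimal points $y$ converge to $x$, uniformly on $B$.

Let $\delta$ be small and $|x|<r$. If $u^\delta-\varphi$ has a $\rho$-maximum at $x$ and $y$ is optimal for $x$, then $u-\varphi(\,\cdot+x-y)$ has a $\rho$-maximum at $y$. Hence $u^\delta$ is subharmonic in $\{|x|<r\}$. Likewise $v_\delta$ is superharmonic there.

Put $g=u^\delta-v_\delta+\frac\kappa2|x|^2$. Fix $\delta,\eta>0$ so small that for $|\xi|\le\eta$ every maximiser of $g(x)-\xi\cdot x$ over $B$ lies in $\{|x|<r\}$. Let $\Gamma$ be the compact set of all these maximisers. Since $g+C|x|^2$ is convex for $C=2/\delta$, the function $g$ is differentiable at each point of $\Gamma$, and $\nabla g(\Gamma)=\{|\xi|\le\eta\}$.

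Take $x,x'\in\Gamma$ with gradients $p,p'$, and let $|e|=d:=|x-x'|$. Then $x'+e\in B$ and

$$g(x')+p'\cdot e-Cd^2\le g(x'+e)\le g(x)+p\cdot(x'-x+e)\le g(x')+p\cdot e+Cd^2.$$

Thus $|p-p'|\le2Cd$. So $\Gamma$ has a ball as a Lipschitz image, and therefore has positive Lebesgue measure. By Alexandrov's theorem [9, Theorem A.2], semiconvex functions have second-order Taylor expansions almost everywhere. Choose $z\in\Gamma$ at which both $u^\delta$ and $v_\delta$ have one.

Let $\varepsilon=\kappa/8$. There are $\varphi,\psi\in C^2(\mathbb R^n)$ with

$$u^\delta\le\varphi\le u^\delta+\varepsilon|x-z|^2,\qquad v_\delta-\varepsilon|x-z|^2\le\psi\le v_\delta .$$

Indeed, near $z$ one can use the Taylor polynomials corrected by $\pm\frac\varepsilon2|x-z|^2$. Near any other point one can use constants, and a partition of unity joins these choices.

It follows that $I_z(\varphi)\ge0\ge I_z(\psi)$. On the other hand, the function

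$$\varphi-\psi-2\varepsilon|x-z|^2+\tfrac\kappa2|x|^2-\nabla g(z)\cdot x$$

attains its maximum over $B$ at $z$. This is a $\rho$-maximum, so $I_z(\varphi)\le I_z(\psi)-\kappa/4$, a contradiction. $\square$

**Lemma 2.2.** *Let $O$ be bounded and open. Suppose that $u\le v$ on $O_\rho\setminus O$, and that $u$ is subharmonic and $v$ is superharmonic in $O\cap\{u>v\}$. Then $u\le v$ on $O$.*

**Proof.** Otherwise, for small $\kappa>0$, the maximum of $u-v+\kappa|x|^2$ over $O_\rho$ is attained in $O\cap\{u>v\}$. Since $O$ is open this is a $\rho$-maximum, contrary to Lemma 2.1. $\square$

**3.** We say that $V$ *solves* the corridor $(G,H)$ if it is continuous, lies between $G$ and $H$, is subharmonic in $\{V>G\}$, and is superharmonic in $\{V<H\}$.

Let $u$ lie in the corridor $(G,H)$ and be subharmonic in $\{u>G\}$. Let $v$ lie in $(G',H')$ and be superharmonic in $\{v<H'\}$. If a bounded open set $O$ contains both gaps and $c\in\mathbb R$, then

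$$G\le G'+c\ \text{ and }\ H\le H'+c\ \text{ on }O_\rho\quad\Longrightarrow\quad u\le v+c\ \text{ on }O_\rho.\tag{2.4}$$

This follows from Lemma 2.2, because $u>G$ and $v<H'$ at every point of $O$ where $u>v+c$.

In particular a corridor has at most one solution, and a solution has both extremal properties in (c). Conversely, a function with both properties is a solution. For linear $I$ this corresponds to the semiharmonic characterisation in [17].

## 3. Optimal stopping games

In this section we attach a game to every elliptic operator and show that its value solves every corridor.

**1.** The *linear* elliptic operators are exactly those of the form

$$A\varphi=\tfrac12\operatorname{tr}\big(\Sigma D^2\varphi(0)\big)+\int_{0<|y|\le\rho}\big(\varphi(y)-\varphi(0)-\nabla\varphi(0)\cdot y\big)\,\nu(dy),\tag{3.1}$$

where $\Sigma\ge0$, $\nu\ge0$ and $\operatorname{tr}\Sigma+\int|y|^2\nu(dy)=1$.

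This is the classical consequence of the positive maximum principle [8]. Indeed, $A$ is positive on functions vanishing near $0$, which gives a measure $\nu$ carried by $\{0<|y|\le\rho\}$ with $\int|y|^2d\nu\le1$. After the integral is subtracted, (2.3) and a cut-off show that the remainder depends only on $D^2\varphi(0)$. Testing on $(\xi\cdot y)^2$ times a shrinking cut-off gives $\Sigma\ge0$.

The operator (3.1) generates a Lévy martingale $Z$ with jumps bounded by $\rho$ and $\mathsf E|Z_t|^2=t$. For $\rho=0$ it is a Brownian motion, possibly degenerate.

**2.** Let $(A_{ij})_{i,j\ge1}$ be an array of such operators, and let $Z^{ij}$ be independent Lévy processes generated by them. The sup-player chooses the action $i$ and the inf-player chooses the action $j$. While $(i,j)$ is in force, the state $X$ has the increments of $Z^{ij}$.

A *strategy* consists of a mesh $h>0$, Borel rules choosing the action on each interval $(kh,(k+1)h]$ from the path of $X$ up to time $kh$, and a bounded stopping time of $X$. The players may use different meshes. A pair of strategies $(\alpha,\beta)$ and a starting point $x$ determine $X$ by induction along the union of the two grids. Both $X_t$ and $|X_t|^2-t$ are martingales in the usual filtration of the processes $Z^{ij}$.

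Let $(G,H)$ be a corridor and let $\zeta$ be the first exit time of $X$ from its gap. If $\tau$ and $\sigma$ are the stopping times in $\alpha$ and $\beta$, put $\tau_0=\tau\wedge\zeta$ and $\sigma_0=\sigma\wedge\zeta$. The expected payoff is

$$\mathsf M_x(\alpha,\beta)=\mathsf E_x\big[G(X_{\tau_0})1_{\{\tau_0<\sigma_0\}}+H(X_{\sigma_0})1_{\{\sigma_0<\tau_0\}}+J(X_{\tau_0})1_{\{\tau_0=\sigma_0\}}\big],\tag{3.2}$$

where $J$ is any Borel function between $G$ and $H$. The array satisfies *Isaacs' condition* if

$$\sup_i\inf_jA_{ij}\varphi=\inf_j\sup_iA_{ij}\varphi\qquad(\varphi\in C^2).\tag{3.3}$$

The common value is then an elliptic operator. The converse is a variant of the minimax formulas in [1] and [11].

**Lemma 3.1.** *Every elliptic operator $I$ is the common value in* (3.3) *for some array.*

**Proof.** Let $\ell_f$ be the first-order Taylor polynomial of $f$ at $0$, and set

$$p(f)=\inf\{t: f-\ell_f-t|x|^2\text{ has a }\rho\text{-maximum at }0\}.$$

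This functional is finite and sublinear on $C^2$, and $I(f)-I(g)\le p(f-g)$. We have $p(f)\le0$ if $f$ has a $\rho$-maximum at $0$, and $p(\ell+t|x|^2)=t$. Hence every linear functional dominated by $p$ is elliptic.

Choose a sequence $(\varphi_i)$ in $\{I=0\}$ that is dense in this set for the $C^2$ norm on $\{|x|\le\rho+1\}$. Fix $i$ and $j$. On the convex cone $\mathcal C=\{s\varphi_i-r\varphi_j:s,r\ge0\}$ we have

$$p(s\varphi_i-r\varphi_j)\ge I(s\varphi_i)-I(r\varphi_j)=0.$$

So $f\mapsto\inf_{c\in\mathcal C}p(f+c)$ is finite and sublinear. By the Hahn–Banach theorem it dominates a linear functional $A_{ij}$. Then $A_{ij}\le p$ and $A_{ij}\varphi_i\ge0\ge A_{ij}\varphi_j$.

If $I(f)=0$, density and (2.3) give $\sup_i\inf_jA_{ij}f\ge0\ge\inf_j\sup_iA_{ij}f$. The first quantity never exceeds the last, so both vanish. For general $f$, apply this to $f-I(f)|x|^2$. $\square$

**Theorem 3.2.** *Let an array satisfy* (3.3) *with common value $I$. Then every corridor has a solution $V$, and*

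$$V(x)=\sup_\alpha\inf_\beta\mathsf M_x(\alpha,\beta)=\inf_\beta\sup_\alpha\mathsf M_x(\alpha,\beta)\qquad(x\in\mathbb R^n).\tag{3.4}$$

**Proof.** Outside the gap $\Omega$ the game ends at once. Inside $\Omega$, neither the game nor the notion of solution depends on the data outside $\Omega_{\rho+1}$. After a cut-off we may thus assume that $G$ and $H$ have compact support and a common concave modulus of continuity $\omega$. We follow the method of Barles and Souganidis [4].

*Step 1: Approximation.* Let $\mathcal Y_i$ be the class of state processes starting at $0$ for which $i$ is fixed, while $j$ changes at finitely many deterministic times as a Borel function of the past. For $0<h\le1$ put

$$T_hf(x)=\max_{i\le1/h}\ \inf_{Y\in\mathcal Y_i}\mathsf Ef(x+Y_h),\qquad W_0=G,\qquad W_{k+1}=G\vee(H\wedge T_hW_k).$$

The map $T_h$ is monotone and commutes with translations and with the addition of constants. Hence all $W_k$ have modulus $\omega$. They increase uniformly to a function $W^h$ satisfying $W^h=G\vee(H\wedge T_hW^h)$. Along a sequence $h\downarrow0$, the functions $W^h$ converge uniformly to a continuous $V$ between $G$ and $H$.

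Let $\varphi$ have a bounded and uniformly continuous Hessian. For $Y\in\mathcal Y_i$ with actions $j_s$, Dynkin's formula reads

$$\mathsf E\varphi(x+Y_h)-\varphi(x)=\mathsf E\int_0^hA_{ij_s}\varphi(x+Y_s+\cdot\,)\,ds.$$

By (2.3) and $\mathsf E|Y_s|^2=s$, removing $Y_s$ from the integrand causes an error $o(h)$, uniformly in $x$, $i$ and $Y$. Using (2.3) once more we get

$$h^{-1}(T_h\varphi-\varphi)(x_h)\to I_x(\varphi)\quad\text{as }h\downarrow0\text{ and }x_h\to x.\tag{3.5}$$

*Step 2: The limit is a solution.* Suppose that $V(x)>G(x)$ and that $V-\varphi$ has a $\rho$-maximum at $x$. We alter $\varphi$ outside a ball about $x$ of radius larger than $\rho$, so that the maximum is global and $\varphi$ is constant near infinity. This leaves $I_x(\varphi)$ unchanged.

Put $\varphi_\kappa=\varphi+\kappa|\cdot-x|^2$ with $\kappa>0$. Then $W^h-\varphi_\kappa$ has a global maximum at points $x_h\to x$. For small $h$ we have $W^h(x_h)>G(x_h)$, and hence

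$$W^h(x_h)\le T_hW^h(x_h)\le W^h(x_h)+(T_h\varphi_\kappa-\varphi_\kappa)(x_h).$$

By (3.5), $I_x(\varphi)+\kappa\ge0$. Thus $V$ is subharmonic in $\{V>G\}$. Since $W^h\ge T_hW^h$ wherever $W^h<H$, the same argument shows that $V$ is superharmonic in $\{V<H\}$.

*Step 3: Strategies.* Fix $h$ and $N$. Let the sup-player stop at the first time $\tau=kh$ at which $W_{N-k}(X_{kh})=G(X_{kh})$. Then $\tau\le Nh$. At each earlier grid time let her choose the least $i$ attaining the maximum in $T_hW_{N-k-1}(X_{kh})$.

Whatever the opponent does, the next increment of $X$ has conditionally the law of $Y_h$ for some $Y\in\mathcal Y_i$. Also $W_{N-k}\le T_hW_{N-k-1}$ wherever $W_{N-k}>G$. Therefore $W_{N-k}(X_{kh})$, stopped at $\tau$, is a submartingale.

Let $\sigma'$ be $\sigma_0$ rounded up to the grid. At time $\tau\wedge\sigma'$ the submartingale equals $G(X_\tau)$ if $\tau\le\sigma_0$, and is at most $H(X_{\sigma'})$ otherwise. The payoff is at least $G(X_\tau)$ in the first case and equals $H(X_{\sigma_0})$ in the second. Since $\mathsf E_x|X_{\sigma'}-X_{\sigma_0}|^2\le h$, optional sampling gives

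$$W_N(x)\le\mathsf M_x(\alpha,\beta)+\omega(\sqrt h).$$

Letting $N\to\infty$ and then $h\downarrow0$, we see that the lower value is at least $V(x)$.

Finally, apply the same argument to $(-H,-G)$ and the transposed array. Its operator is $\tilde I$, and the unique solution is $-V$. Hence the upper value is at most $V(x)$. $\square$

For an elliptic operator $I$, let $L_I(G,H)$ denote the solution of the corridor $(G,H)$.

**Corollary 3.3.** *The rule $L_I$ is admissible and consistent, and it determines $I$.*

**Proof.** A solution also solves every narrower corridor containing it, which gives consistency. Uniqueness gives (R1), and (2.4) gives (R2).

Call $f\in C^2$ *selected at $0$* if $L_I(f-b,f)=f$ for some continuous $b\ge0$ with compact support and $b(0)>0$. The equality means that $f$ is subharmonic in $\{b>0\}$. Therefore

$$I(f)>0\ \Longrightarrow\ f\text{ is selected at }0\ \Longrightarrow\ I(f)\ge0,\tag{3.6}$$

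$$I(f)=\sup\{t:f-t|x|^2\text{ is selected at }0\}.\tag{3.7}$$

So $L_I$ determines $I$. For the two trivial rules the supremum would be infinite, which proves (R3). $\square$

## 4. Consistent rules

We now show that there are no other consistent admissible rules. Continuity of the rule with respect to the obstacles is not assumed.

**Theorem 4.1.** *Every consistent admissible rule $L$ equals $L_I$ for a unique elliptic operator $I$.*

**Proof.** Let $S_+$ be the set of $\varphi\in C^2$ for which there is a corridor such that $V=L(G,H)$ satisfies $V(0)>G(0)$ and $V-\varphi$ has a $\rho$-maximum at $0$. Let $S_-$ be the set of $\psi\in C^2$ for which there is a corridor such that $V'=L(G',H')$ satisfies $V'(0)<H'(0)$ and $\psi-V'$ has a $\rho$-maximum at $0$.

By (R1) both sets are invariant under positive scalings and the addition of affine functions. Moreover,

$$\varphi\in S_+\text{ and }\varphi-\varphi'\text{ has a }\rho\text{-maximum at }0\quad\Longrightarrow\quad\varphi'\in S_+.\tag{4.1}$$

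Both sets are nonempty. Indeed, by (R3) we have $V(x_1)>G(x_1)$ for some corridor and some $x_1$. For large $k$, a maximiser of $V-k|x-x_1|^2$ over $\{|x-x_1|\le\rho+1\}$ is close to $x_1$. It is therefore a $\rho$-maximum at which $V>G$. A translation produces an element of $S_+$. The argument for $S_-$ is the same.

The key claim is the following:

$$\text{if }\varphi\in S_+,\ \psi\in S_-\text{ and }\kappa>0,\text{ then }\varphi-\psi+\kappa|x|^2\text{ has no }\rho\text{-maximum at }0.\tag{4.2}$$

Suppose otherwise, and let $V$ and $V'$ be as in the definitions of $S_+$ and $S_-$. After adding a constant to the first corridor we have $V(0)=V'(0)$ and $V-V'\le-\kappa|x|^2$ for $|x|\le R$, where $R>\rho$. For small $\varepsilon>0$ set

$$U=\{|x|<R:V(x)+\varepsilon>V'(x)\},\qquad b=(V+\varepsilon-V')1_U.$$

The set $U$ contains $0$ and lies in the ball of radius $\sqrt{\varepsilon/\kappa}<R-\rho$. Hence $b$ is continuous, and $0\le b\le\varepsilon$. For small $\varepsilon$ we also have $G\le V-b$ and $V'+b\le H'$. Consistency and (R1) give

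$$L(V+\varepsilon-b,\,V+\varepsilon)=V+\varepsilon,\qquad L(V',\,V'+b)=V'.$$

Both corridors have gap $U$, and both equal $(V',V+\varepsilon)$ on $U$. On $U_\rho\setminus U$ we have $V+\varepsilon\le V'$. By (R2) it follows that $V+\varepsilon\le V'$ on $U$, which is false. This proves (4.2).

Now define

$$I(f)=\sup\{t:f-t|x|^2\in S_+\}.$$

Since $S_+$ is nonempty, Taylor's formula and (4.1) show that $I(f)>-\infty$. Since $S_-$ is nonempty, Taylor's formula and (4.2) show that $I(f)<\infty$. Property (2.1) follows from (4.1), and (2.2) follows from the invariance of $S_+$. So $I$ is elliptic.

Clearly $I\ge0$ on $S_+$. If $\psi\in S_-$ and $I(\psi)>0$, then $\varphi=\psi-\kappa|x|^2$ belongs to $S_+$ for some $\kappa>0$, contrary to (4.2). Hence $I\le0$ on $S_-$. By translation invariance these two inequalities say that $L(G,H)$ solves $(G,H)$ for every corridor. Thus $L=L_I$, and $I$ is unique by Corollary 3.3. $\square$

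## 5. Minimum principle

In this section we construct the functional that takes the place of length.

**1.** Fix an elliptic operator $I$ and an open ball $D$. Let $K$ be the concentric closed ball whose radius is larger by $\rho+1$, and give $C(K)$ the supremum norm. Functions in $C(K)$ are extended continuously to $\mathbb R^n$ when needed. The extension does not affect sub- or superharmonicity in $D$.

We write $u\rightsquigarrow v$, and call $v$ a *tightening* of $u$, if $v=u$ on $K\setminus D$, and $v$ is subharmonic in $\{v>u\}$ and superharmonic in $\{v<u\}$. For functions that agree outside $D$ this means that $v=L_I(u\wedge v,u\vee v)$. The relation is preserved by positive scalings and by the addition of affine functions. We need three further properties.

(T1) If $G\le u\le H$ and the gap lies in $D$, then $u\rightsquigarrow L_I(G,H)$.

(T2) If $u\rightsquigarrow v$, then $\min_Ku\le v\le\max_Ku$ on $K$. In particular an affine function has no tightening other than itself.

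(T3) If $u\rightsquigarrow v$ and $u'\in C(K)$, then there is $v'$ with $u'\rightsquigarrow v'$ and $\|v'-v\|\le\|u'-u\|$.

The first is immediate, and the second is Lemma 2.2 applied with constants. For the third, take

$$v'=L_I\big(u\wedge v+u'-u,\ u\vee v+u'-u\big)$$

and use (T1) and (2.4).

By (T1), it suffices to find a continuous functional that strictly decreases under every nontrivial tightening. This requires us to exclude chains of tightenings that come arbitrarily close to forming a cycle. Such chains may be arbitrarily long, and their members have no common modulus of continuity. The next lemma gives an estimate that depends on neither.

**Lemma 5.1.** *Let $u_0\rightsquigarrow u_1\rightsquigarrow\dots\rightsquigarrow u_N$, let $a>0$ and let $\xi\in\mathbb R^n$. Then the maximum of*

$$a\,u_t(x)-u_s(x)+\xi\cdot x$$

*over $0\le s\le t\le N$ and $x\in K$ is attained with $s=0$ or $s=t$.*

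**Proof.** It is enough to prove this after adding $\kappa|x|^2$ with $\kappa>0$, and then to let $\kappa\downarrow0$. Choose a maximiser $(s,t,x)$ with $s+t$ minimal, and suppose that $0<s<t$. Comparison with $(s,t-1,x)$ and $(s-1,t,x)$ gives

$$u_t(x)>u_{t-1}(x),\qquad u_s(x)<u_{s-1}(x).$$

Thus $x\in D$, the function $au_t$ is subharmonic near $x$, and $u_s$ is superharmonic near $x$. A maximum over $K$ attained in $D$ is a $\rho$-maximum. This contradicts Lemma 2.1. $\square$

**Proposition 5.2 (Irreversibility).** *Let $u\in C(K)$, and for each $m\ge1$ let $u=u^m_0\rightsquigarrow\dots\rightsquigarrow u^m_{N_m}$ be a chain. If $\|u^m_{N_m}-u\|\to0$, then $\max_t\|u^m_t-u\|\to0$.*

**Proof.** *Step 1.* Consider a single chain with $u_0=u$ and $\|u_N-u\|\le\varepsilon$. Define the functions

$$P=\max_tu_t-u,\qquad Q=u-\min_tu_t,\qquad R=P\vee Q.$$

They are nonnegative, and by (T2) they are bounded by $2\|u\|$.

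Apply Lemma 5.1 with $a=1-\theta$, where $0\le\theta\le\frac12$. Taking $t=N$ and the best $s$ at each point, we have $au_N-u_s\ge Q-\theta u-\varepsilon$. For $s=0$ we have $au_t-u_0\le(1-\theta)P-\theta u$. For $s=t$ we have $au_t-u_t\le\theta Q-\theta u$. Since $\theta\le1-\theta$, it follows that

$$\max_K\,[\,Q-\theta u+\xi\cdot x\,]\le\varepsilon+\max_K\,[\,(1-\theta)R-\theta u+\xi\cdot x\,].\tag{5.1}$$

The functions $-u_t$ form a chain for $\tilde I$, with the roles of $P$ and $Q$ exchanged. The same three bounds with $\theta=0$ give $\max_K[P+\xi\cdot x]\le\varepsilon+\max_K[Q+\xi\cdot x]$. Hence

$$\max_K\,[\,R+\xi\cdot x\,]\le\varepsilon+\max_K\,[\,Q+\xi\cdot x\,].\tag{5.2}$$

*Step 2.* Let $Q_m$ and $R_m$ belong to the $m$th chain, and choose $\varepsilon_m>0$ with $\|u^m_{N_m}-u\|\le\varepsilon_m\to0$. We pass to the Legendre transforms

$$g_m(\xi)=\max_{x\in K}\,[\,R_m(x)+\xi\cdot x\,].$$

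These are convex, uniformly Lipschitz and bounded at $0$. We must prove that $g_m(0)\to0$. By compactness we may assume that $g_m\to g$ locally uniformly, and it suffices to show that $g(0)=0$.

Let $g$ be differentiable at $\xi$. For points $z_m\in K$ we then have

$$R_m(z_m)+\xi\cdot z_m\to g(\xi)\quad\Longrightarrow\quad z_m\to\nabla g(\xi).\tag{5.3}$$

Indeed, every limit point $z$ of $(z_m)$ satisfies $g(\xi')\ge g(\xi)+(\xi'-\xi)\cdot z$ for all $\xi'$.

Let $x_m$ maximise $Q_m+\xi\cdot x$. By (5.2) and (5.3) we have $x_m\to\nabla g(\xi)$. For large $m$ put $\theta_m=\sqrt{\varepsilon_m}$, and let $y_m$ attain the maximum on the right of (5.1). Evaluating the left side at $x_m$ and using (5.2), we obtain

$$g_m(\xi)-2\varepsilon_m-\theta_mu(x_m)\le R_m(y_m)+\xi\cdot y_m-\theta_m\big(R_m(y_m)+u(y_m)\big).\tag{5.4}$$

We also have $R_m(y_m)+\xi\cdot y_m\le g_m(\xi)$. Together with (5.4) this shows that $R_m(y_m)+\xi\cdot y_m\to g(\xi)$, and so $y_m\to\nabla g(\xi)$. Inserting the same upper bound in (5.4) and dividing by $\theta_m$ gives

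$$R_m(y_m)\le u(x_m)-u(y_m)+2\theta_m\to0.$$

Consequently $g(\xi)=\xi\cdot\nabla g(\xi)$, where $\nabla g(\xi)\in K$. Points of differentiability are dense, so we may let $\xi\to0$ and conclude that $g(0)=0$. $\square$

**2.** It remains to turn irreversibility into a number. Summing countably many monotone functions that separate ordered pairs is a device from utility theory (see [16] and [19]).

**Theorem 5.3 (Minimum principle).** *For every elliptic operator $I$ and every open ball $D$ there is a continuous functional $\Lambda:C(K)\to[0,\infty)$ with the following properties.*

(i) *$\Lambda(au+\ell)=a\Lambda(u)$ for all $a>0$ and all affine $\ell$.*

(ii) *For every corridor with gap in $D$, the function $L_I(G,H)$ is the unique minimiser of $\Lambda$ among the continuous functions between $G$ and $H$.*

**Proof.** For $f\in C(K)$ let $\mathcal R(f)$ be the set of end points of finite chains starting at $f$, including $f$ itself. Set

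$$E_f=\{w+\ell:\ w\in\mathcal R(f)\cup\{0\},\ \ell\text{ affine}\},\qquad d_f(u)=\operatorname{dist}(u,E_f).$$

Every tightening of a member of $E_f$ belongs to $E_f$. Hence (T3) gives

$$u\rightsquigarrow v\quad\Longrightarrow\quad d_f(v)\le d_f(u).\tag{5.5}$$

Applying (T3) along chains also gives

$$|d_f(u)-d_{f'}(u)|\le\|f-f'\|.\tag{5.6}$$

Let $u\rightsquigarrow v$ with $v\ne u$. We claim that $d_v(u)>0$. By (T2) the function $u$ is not affine. So if $d_v(u)=0$, there are $w_m\in\mathcal R(v)$ and affine $\ell_m$ with $w_m+\ell_m\to u$. Since $w_m=u$ on $K\setminus D$, we get $\ell_m\to0$ and thus $w_m\to u$. Proposition 5.2, applied to the chains $u\rightsquigarrow v\rightsquigarrow\dots\rightsquigarrow w_m$, now gives $v=u$. This contradiction proves the claim.

Let $(f_k)$ be dense in $C(K)$. Since $d_v(v)=0$, the claim and (5.6) show that

$$u\rightsquigarrow v\text{ and }v\ne u\quad\Longrightarrow\quad d_{f_k}(v)<d_{f_k}(u)\text{ for some }k.\tag{5.7}$$

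With $\Psi(s)=s^2/(1+s^2)$ define

$$\Lambda(u)=\sum_{k\ge1}2^{-k}\int_0^\infty\Psi\big(d_{f_k}(u/r)\big)\,dr.\tag{5.8}$$

Since $0\in E_{f_k}$, the integrand is at most $\Psi(\|u\|/r)$, whose integral is $\frac\pi2\|u\|$. Thus $\Lambda$ is finite, and it is continuous by dominated convergence. Property (i) follows from the definition of $E_f$ and a change of variables.

If $u\rightsquigarrow v$ and $v\ne u$, then $u/r\rightsquigarrow v/r$ for all $r>0$. By (5.5) no integrand in (5.8) increases when $u$ is replaced by $v$. By (5.7) one of them strictly decreases for $r$ near $1$. Hence $\Lambda(v)<\Lambda(u)$, and (ii) follows from (T1). $\square$

**Theorem 5.4 (Equivalence principle).** *Let $n\ge1$ and $0\le\rho<\infty$. For an admissible rule $L$, the properties* (a)–(d) *of Section 1 are equivalent, with $\Lambda$ in* (b) *defined on $C(K)$ and the game in* (d) *given by* (3.1)–(3.3). *The map $I\mapsto L_I$ is a bijection from the elliptic operators onto the admissible rules with these properties.*

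**Proof.** By paragraph 3 of Section 2, property (c) says that $L=L_I$ for some $I$. By Lemma 3.1 and Theorem 3.2, so does (d). Theorem 5.3 shows that (c) implies (b). A unique minimiser remains the unique minimiser in any narrower corridor containing it, so (b) implies (a). Theorem 4.1 shows that (a) implies (c). The last assertion follows from Corollary 3.3. $\square$

**Remark 5.5.** The scope of the theorem is limited in three ways.

- The identity (3.4) yields an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$. We do not claim that optimal controls exist. For exact equilibria in games without control see [10].
- The functional (5.8) is not claimed to be convex or to have the form of an integral of a local density.
- Invariance under the addition of affine functions is a real restriction. It is the reason why the processes are martingales, and it excludes graphs of least Euclidean area when $n\ge2$.

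## 6. Affine invariance

The Legendre biconjugates do not depend on a choice of coordinates. Call a rule *affine invariant* if $L(G\circ T,H\circ T)=L(G,H)\circ T$ for every invertible linear map $T$. Call it *self-dual* if $L(G,H)=-L(-H,-G)$. Let $\lambda_1(B)\ge\dots\ge\lambda_n(B)$ be the eigenvalues of a symmetric matrix $B$, and let $L_k$ be the rule of the elliptic operator

$$I(\varphi)=\tfrac12\lambda_k\big(D^2\varphi(0)\big).\tag{6.1}$$

A solution for range $0$ is also a solution for every larger range, so $L_k$ does not depend on $\rho$.

**Theorem 6.1.** *For every finite range, the consistent, admissible and affine invariant rules on $\mathbb R^n$ are exactly $L_1,\dots,L_n$. They are distinct and satisfy* (1.1). *If $n$ is odd, then $L_{(n+1)/2}$ is the only self-dual one. If $n$ is even, none is self-dual.*

**Proof.** The sign of $\lambda_k$ is invariant under congruence, so each $L_k$ is affine invariant. The rules are distinct by Corollary 3.3. Since $-L_I(-H,-G)=L_{\tilde I}(G,H)$ and $-\lambda_k(-B)=\lambda_{n+1-k}(B)$, we obtain (1.1) and the assertions on self-duality.

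Conversely, let $L$ be consistent, admissible and affine invariant. By Theorem 4.1 we have $L=L_I$. Suppose that $I(f)>0$, and let $T$ be invertible. For small $t>0$ the function $f-t|x|^2$ is selected at $0$. Hence so is $f\circ T-t|Tx|^2$. Since $|Tx|^2\ge c|x|^2$ for some $c>0$, (3.6) gives $I(f\circ T)\ge tc>0$. Thus the set $\{I>0\}$ is invariant under linear changes of variables.

Let $B=D^2f(0)$ and $q_B(x)=\frac12x\cdot Bx$. As $\varepsilon\downarrow0$ the functions $f_\varepsilon(x)=\varepsilon^{-2}(f-\ell_f)(\varepsilon x)$ converge to $q_B$ in $C^2$ on compact sets. Also $I(f_\varepsilon)>0$ if and only if $I(f)>0$. By (2.3),

$$I(q_B)>0\ \Longrightarrow\ I(f)>0\ \Longrightarrow\ I(q_B)\ge0.$$

Applying this to $f-t|x|^2$ for all $t$ gives $I(f)=I(q_B)$.

The set $\Theta=\{B:I(q_B)>0\}$ is open and invariant under congruence. It is also stable under the addition of positive semidefinite matrices. It contains the identity and no negative semidefinite matrix. Let $k\ge1$ be the least number of positive eigenvalues of a member of $\Theta$.

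Subtracting a small multiple of the identity from such a member gives a member with $k$ positive and $n-k$ negative eigenvalues. By Sylvester's law of inertia, all matrices of this signature belong to $\Theta$. Every matrix with $\lambda_k>0$ dominates one of them. Hence $\Theta=\{\lambda_k>0\}$. By (2.2), $I(q_B)>t$ if and only if $\lambda_k(B)>2t$. This proves (6.1). $\square$

**Remark 6.2.** For $k=1$ superharmonic means locally concave, and for $k=n$ subharmonic means locally convex (see [12] and [15]). Thus $L_1(G,H)$ is the smallest continuous function in the corridor that is locally concave where it is below $H$. Likewise $L_n(G,H)$ is the largest one that is locally convex where it is above $G$.

For $n=1$ both are the transform of [18]. For $n\ge2$ they can be as far apart as the corridor allows. Take $q=x_1^2-x_2^2$ and a smooth $b\ge0$ with compact support and $\|D^2b\|<2$. Then

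$$L_1(q-b,q+b)=q+b,\qquad L_n(q-b,q+b)=q-b.$$

So the equality of the concave and convex transforms holds only in dimension one. In higher dimensions it is replaced by (1.1) and property (c).

**Corollary 6.3.** *Let $L$ be a consistent admissible rule of range $\rho=0$.*

(i) *If $n=1$, then $L(G,H)$ is the shortest path between the graphs of $G$ and $H$.*

(ii) *If $n=2$ and $L$ is self-dual and commutes with rotations, then $L(G,H)$ is the value of the stopping game for planar Brownian motion.*

**Proof.** We have $L=L_I$. For $\rho=0$, (2.1) and (2.2) show that $I(f)=I(q_B)$ with $B=D^2f(0)$.

If $n=1$ this gives $I(f)=\frac12f''(0)$, and (i) follows from [18, (4.8) and Theorem 5.1].

If $n=2$, then (3.7) shows that $I$ is invariant under rotations, and self-duality gives $I=\tilde I$. When $\operatorname{tr}B=0$, a quarter turn carries $q_B$ to $-q_B$, so $I(q_B)=0$. By (2.2) we get $I(f)=\frac14\Delta f(0)$. Now (ii) follows from Theorem 3.2 with a constant array. $\square$
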